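# Consistent Correlation Clustering on General Graphs: Deterministic Ratio $c$ Costs Recourse $n^{\Theta(1/c)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In online correlation clustering with recourse, a signed graph is revealed node by node. The algorithm must keep a near-optimal clustering while relabeling each node only rarely. On complete graphs, a constant competitive ratio is known to need exactly $\Theta(\log n)$ relabelings per node. We study general graphs, where a pair of nodes may carry no sign. For every fixed $c\ge1$ and all large $n$, we show that the optimal recourse of a deterministic $c$-competitive algorithm is $n^{\Theta(1/c)}$. Both bounds allow unlimited computation, and our algorithm is not efficient. The upper bound holds for every node and also under edge arrivals. The lower bound holds even for the average node, and shows that deterministic algorithms with polylogarithmic recourse have ratio $\Omega(\log n/\log\log n)$.

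## 1. Introduction

Correlation clustering (Bansal et al., 2004) turns pairwise judgments into a partition. Positive edges mark similar pairs, negative edges mark dissimilar pairs, and the partition should contradict as few edges as possible. If every pair carries a sign, the problem has constant-factor approximations. In applications, however, most pairs are often never compared. On such general graphs the problem is equivalent to minimum multicut and has an $O(\log n)$-approximation (Charikar et al., 2005; Demaine et al., 2006). Constant factors are NP-hard under the Unique Games Conjecture (Chawla et al., 2006), for which a proof was recently announced (OpenAI, 2026).

When the data arrives over time, the clustering should also be stable. Without reassignments the competitive ratio is $\Omega(n)$ (Mathieu et al., 2010). Cohen-Addad, Lattanzi, Maggiori and Parotsidis (2022) therefore asked how quality trades against the number of times a node changes cluster. On complete graphs they obtained a constant ratio with $O(\log n)$ changes per node, and a matching lower bound. Later work treats metric weights (Davies et al., 2026), consensus clustering (Azgor et al., 2026) and update time (Cao et al., 2026; Braverman et al., 2026). All of it assumes information about every pair. Online multicut algorithms (Alon et al., 2006) work on general graphs, but they have polylogarithmic ratio and do not control cluster ids. For constant ratio on general graphs, we know of no published recourse bound between $\Omega(\log n)$ and the trivial $n$.

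**Our contributions.** We determine the deterministic trade-off for every fixed ratio, up to a constant factor in the exponent.

Our main contribution is an $O(k)$-competitive algorithm with worst-case recourse $n^{O(1/k)}$, for each fixed $k$. Thus recourse $n^\varepsilon$ suffices for a constant ratio, although the usual linear relaxation has a logarithmic gap. The algorithm works with distributions over integral solutions. It is not efficient, as the hardness above leads one to expect.

We then prove that deterministic $c$-competitive algorithms need recourse $n^{\Omega(1/c)}$. So the logarithmic recourse available on complete graphs is out of their reach on general graphs, whatever their running time.

We borrow several ideas. Entropy potentials are standard in convex body chasing (see Bhattacharya et al., 2023) and matrix multiplicative weights (Arora & Kale, 2007). Choosing a scale of slow volume growth comes from 0-extension and Lipschitz extension (Fakcharoenphol et al., 2003; Lee & Naor, 2005). Conditioning on a few vertices comes from correlation rounding (Barak et al., 2011).

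## 2. Problem Definition

The input is a signed multigraph $G=(V,E^+,E^-)$. An assignment $f$ of cluster ids has cost
$$\mathrm{cost}(f)=|\{uv\in E^+: f(u)\ne f(v)\}|+|\{uv\in E^-: f(u)=f(v)\}|.$$
Pairs without an edge cost nothing. We write OPT for the current minimum cost.

Under *node arrivals*, each node comes with its edges to earlier nodes. Under the more general *edge arrivals*, isolated nodes and single edges come in any order. An algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}$ after every arrival. The *recourse* of a node is the number of times its id changes.

Let $r_c(n)$ be the least worst-case recourse per node of a deterministic $c$-competitive algorithm, on simple $n$-node graphs under node arrivals. Running time is unrestricted.

**Theorem 2.1.** *There are absolute constants $\gamma,\Gamma>0$ such that $n^{\gamma/c}\le r_c(n)\le n^{\Gamma/c}$ for all $c\ge1$ and $n\ge n_0(c)$.*

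The lower bound is Theorem 4.1. For $c\ge 4C$, the upper bound is Theorem 3.1 with $k=\lfloor c/C\rfloor$. For smaller $c$, recomputing an optimum after each arrival gives recourse at most $n$.

## 3. Algorithm

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every integer $k\ge4$, some deterministic algorithm is $Ck$-competitive under edge arrivals and has recourse $O_k(N^{C/k})$ at every node. Here $N$ is the total number of nodes and edges. No bound on the running time is claimed.*

By restarting whenever the input size doubles, we may assume that an upper bound $N$ is known. Put $R=N^{1/k}$. Inputs of size $O_k(1)$ can be re-solved after each arrival, so we assume throughout that $N$ is large in terms of $k$. In particular, $(\log N)^{O_k(1)}\le R^{0.1}$. Constants in $O(\cdot)$ are absolute. We use exact real optimization freely: for each $N$ the online game is finite, so a strategy that exists can be found by exhaustive search.

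**Forbidden pairs.** We use the standard reduction to multicut. Replace a negative edge $uv$ by a new node $z$, a positive edge $uz$, and a *forbidden pair* $zv$. A partition is *valid* if it separates all forbidden pairs, and it costs the number of edges it cuts. This preserves OPT, and restricting a valid partition to the original nodes does not increase its cost.

From now on, $V$ is a fixed set of $N$ nodes, with unused nodes isolated, and at most $N$ edges arrive. While $\mathrm{OPT}=0$ we output the connected components and relabel the smaller side of each merge. This costs recourse at most $\log_2N$.

**Anchored instances.** Write $\|\cdot\|$ for the $\ell_1$ norm. We use two kinds of auxiliary instance.

- A *cut instance* has labels $0,e_1,\dots,e_N\in\{0,1\}^N$ and no forbidden pairs.
- A *multicut instance* has labels $e_1,\dots,e_N$, and forbidden pairs must get distinct labels.

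Each comes with a *reference* labeling $o$ and weights $a(v)>0$. A valid labeling $h$ costs
$$\sum_{uv\in E}\|h(u)-h(v)\|+\sum_v a(v)\|h(v)-o(v)\|.$$
We call the first sum the *edge cost*. The next lemma is proved in Appendices B and C.

**Lemma 3.2 (Tracking).** *Suppose the optimum of an anchored instance stays at most a known $B$ as edges and pairs arrive, and $a(v)\ge B/N^3$ for all $v$. A deterministic online algorithm maintains a valid labeling such that:*

1. *its edge cost is at most $2B$ for a cut instance, and at most $RB$ for a multicut instance;*
2. *each node changes label at most $R^3$ times;*
3. *the nodes whose label ever differs from $o$ have total weight at most $R^2B$.*

**Epochs.** We view a partition as a labeling by unit vectors, one per part. For a distribution $\nu$ on partitions, let $d_\nu(u,v)$ be the probability that $u$ and $v$ are separated. The next lemma is proved in Appendix D.

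**Lemma 3.3 (Epochs).** *The time during which $\mathrm{OPT}\ge1$ can be divided online into at most $R^{2801}$ epochs. At the start of each epoch one can choose a number $K\in[1,\mathrm{OPT}]$, weights $b_v\ge K/N$, and partitions $P_1,\dots,P_k$ such that the following hold at every time in the epoch.*

1. *Each cut instance with reference $P_i$ and weights $a=R^9b/k$ has optimum at most $C_0K$, where $C_0$ is an absolute constant.*
2. *There are a distribution $\nu$ on valid partitions and a set $Y$ with $b(V\setminus Y)\le K/R^9$ such that:*
   - *for every $Z\subseteq V$, the edges touching $Z$ have total $d_\nu$-length at most $b(Z)+K/R^9$;*
   - *if $u,v\in Y$ are together in every $P_i$, then $d_\nu(u,v)\le1-1/(4R^2)$.*

**The algorithm.** Each epoch starts afresh and runs as follows.

> **Algorithm 1 (one epoch)**
>
> 1. Track each of the $k$ cut instances of Lemma 3.3 with $B=C_0K$, obtaining labelings $h_1,\dots,h_k$. The *signature* of $v$ is $H(v)=(h_1(v),\dots,h_k(v))$.
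> 2. Maintain a graph $G^*$ with a node $(v,s)$ for every signature $s$ that $v$ has held in this epoch. Copy each edge or forbidden pair $uv$ to $(u,s),(v,s)$ once both nodes exist.
> 3. Track $G^*$ as a multicut instance with bound $B^*=K/R$, any reference, and weights $B^*/N^6$. Call the result $h^*$.
> 4. Give $v$ the id $\big(H(v),\,h^*(v,H(v))\big)$.

A node holds at most $kR^3+1\le N$ signatures. So $G^*$, which only grows, has at most $N^2$ nodes and at most $N^2$ edges. Step 3 uses Lemma 3.2 with $(N^2,2k)$ in place of $(N,k)$, which leaves $R$ unchanged.

**Algorithm intuition.** A new negative edge may separate a pair that almost no good solution keeps together, and then it teaches us almost nothing. Intersecting $k$ sampled solutions separates all such pairs in advance, at a factor $k$ in cost. New positive edges may also reinforce the exact boundary we chose. Step 1 shifts that boundary at constant-factor cost. What remains is so cheap that Step 3 can afford a poor ratio.

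### 3.1. Bounding the competitive ratio

We first verify the bound promised in Step 3.

**Lemma 3.4.** *The instance in Step 3 always has optimum at most $B^*$.*

*Proof.* Take $\nu$ and $Y$ from Lemma 3.3. Let $Z$ consist of $V\setminus Y$ and all $v$ whose signature has ever differed from $(P_1(v),\dots,P_k(v))$. By Lemma 3.2(3), $b(Z)=O_k(K/R^7)$.

Fix a signature $s$, and let $Y_s$ be the nodes outside $Z$ with signature $s$. The $d_\nu$-diameter of $Y_s$ is at most $1-1/(4R^2)$. Draw a radius uniformly from $[0,1/(8R^2))$, and form one cluster from the copies $(v,s)$ with $v$ within that radius of $Y_s$. It has diameter below $1$, so it contains no forbidden pair. Partition the other copies $(v,s)$ by a sample from $\nu$.

Edges inside $Y_s$ are not cut. Any other copied edge $e$ touches $Z$ and is cut with probability at most $(8R^2+1)d_\nu(e)$. Each edge has $O_k(R^3)$ copies. So the expected number of cut edges is $O_k(K/R^2)\le B^*/4$. Each costs $2$, and the anchors cost at most $2B^*/N^4$. ∎

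The output is valid: a forbidden pair either has different signatures or is separated by $h^*$. Likewise, every cut edge is cut by some $h_i$ or by $h^*$. The cost is therefore at most $2kC_0K+RB^*=O(k)\cdot\mathrm{OPT}$.

### 3.2. Bounding the recourse

Within an epoch, the signature of $v$ changes at most $kR^3$ times. Each of its at most $kR^3+1$ copies changes label at most $R^3$ times. Summing over the epochs gives recourse $O(kR^{2807})$. This proves Theorem 3.1.

## 4. Lower Bound

**Theorem 4.1.** *There is an absolute $\gamma>0$ with the following property. Let $n$ be large and $1\le c\le\gamma\log n/\log\log n$. Every deterministic $c$-competitive algorithm has average recourse at least $n^{\gamma/c}$ on some simple $n$-node signed graph under node arrivals.*

*Proof.* Put
$$d=\lfloor\log_4n\rfloor\ge100,\quad m=2^d,\quad j=\Big\lfloor\frac d{32c}\Big\rfloor,\quad T=\Big\lfloor\frac jd\Big(\frac{10}9\Big)^j\Big\rfloor,\quad S=\Big\lfloor\frac n{2m}\Big\rfloor.$$
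First reveal the hypercube $\{0,1\}^d$ with positive edges, each cube node lying in its own positive clique of size $S\ge3d$. Call two cube nodes *far* if they differ in more than $d/10$ coordinates.

Then run $T$ stages. At the start of a stage, choose a maximal matching of far pairs that the algorithm currently clusters together. For each matched pair $uv$, reveal $d$ new nodes, each with a positive edge to $u$ and a negative edge to $v$. This uses at most $mS+Tdm/2\le n$ nodes in all. Pad with isolated nodes.

*The optimum stays small.* Cluster the cube by its values on $j$ random coordinates. Let each clique follow its cube node, and let each new node follow its positive neighbor. This cuts $jm/2$ cube edges and keeps any far pair together with probability at most $0.9^j$. Hence
$$\mathrm{OPT}\le jm/2+0.9^j\,Tdm/2\le jm.$$
So the algorithm always pays at most $cjm\le dm/32$.

*Each matching is large.* At least $|A|(d-\log_2|A|)$ cube edges leave any set $A$ of cube nodes (Harper, 1964). Thus clusters with at most $2^{d/2}$ cube nodes contain at most $m/8$ cube nodes in total. In a cluster with a larger set $A$ of cube nodes, the unmatched ones lie in a Hamming ball of radius $d/10$. That ball has size at most $2^{0.47d}\le|A|/8$. So the matching has at least $3m/8$ pairs.

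*Each stage forces many changes.* A matched pair that is still together after the stage costs at least $d$, so there are at most $m/32$ such pairs. In each of the other $11m/32$ or more pairs, some endpoint finishes the stage with a different id than it had at the start.

Call a cube node *loyal* if more than two thirds of its clique shares its id. A disloyal node causes at least $S/3\ge d$ disagreements, so at most $m/32$ nodes are disloyal at any time. Hence at least $m/4$ of the relabeled cube nodes are loyal both before and after the stage. In each of their cliques, more than $S/3$ nodes changed id.

Each stage therefore causes at least $mS/12\ge n/48$ changes. The average recourse is at least $T/48$, which is at least $n^{\gamma/c}$ in the stated range when $\gamma$ is small. ∎

## Conclusions and Future Work

On general graphs, a fixed deterministic ratio $c$ costs recourse $n^{\Theta(1/c)}$. We have not optimized the constants, and our upper bound does not cover ratios that grow with $n$. The lower bound adapts to the algorithm's clustering. It leaves open whether randomization gives constant ratio and polylogarithmic recourse against an oblivious adversary.

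## A. Preliminaries

Write $[s]=\min\{1,\max\{0,s\}\}$ and $s^+=\max\{0,s\}$. For $z\in\{0,1\}^N$, let $\mathrm{ret}(z)=z$ if $\|z\|\le1$, and $\mathrm{ret}(z)=0$ otherwise.

**Lemma A.1.** *Let $g:V\to[0,1]^N$ and $\hat o:V\to\{0,1\}^N$. The cut instance with reference $\mathrm{ret}\circ\hat o$ and weights $a$ has optimum at most*
$$\sum_{uv\in E}\|g(u)-g(v)\|+\sum_va(v)\|g(v)-\hat o(v)\|.$$

*Proof.* Rounding all coordinates of $g$ at one uniform threshold preserves every term in expectation. Then apply $\mathrm{ret}$, which is 1-Lipschitz on $\{0,1\}^N$. ∎

**Lemma A.2 (Bartal, 1996).** *For every $\tau>0$, an $N$-point pseudometric has a random partition into parts of diameter at most $\tau$ that splits each ball of radius $s$ with probability $O(s\log N/\tau)$.*

**Lemma A.3.** *Let $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ be nonempty compact convex sets, revealed online, and let $0<\eta<1$. Let $M$ map them affinely to positive semidefinite matrices of order $D$ and trace at most $S$. One can divide time online into $O(\eta^{-2}\log(D+1))$ intervals and choose a currently feasible $\mu$ at the start of each, so that throughout the interval the set*
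$$\{\nu\in\mathcal K_t:\|M(\nu)-M(\mu)\|_{\rm tr}\le\eta S\}$$
*is nonempty.*

*Proof.* Append a diagonal entry to make the trace equal to $S$, and divide by $S$. Choose $\mu$ to maximize the von Neumann entropy $\mathsf H\in[0,\ln(D+1)]$, and keep it until the displayed set is empty. The quantum Pinsker inequality gives
$$\mathsf H\big(\tfrac{A+A'}2\big)\ge\tfrac12\big(\mathsf H(A)+\mathsf H(A')\big)+\tfrac18\|A-A'\|_{\rm tr}^2.$$
The midpoint of two successive choices was feasible when the first was made. So the entropy drops by at least $\eta^2/4$ each time. ∎

## B. Dynamic Analysis of Anchored Instances

Fix an anchored instance whose optimum stays at most $B$. Fix a small $\varepsilon>0$ depending only on $k$, and put
$$\ell=8\ln N,\quad L=\ell^{11},\quad\alpha=\varepsilon^3/\ell,\quad\Delta=\varepsilon^2/R,\quad\delta=\Delta/\ell,\quad\kappa=\varepsilon^2\delta B.$$
Let $\mathcal K_t$ be the set of distributions on labelings valid at time $t$ that have expected cost at most $B$. These sets are nonempty, convex and decreasing. For $\mu\in\mathcal K_t$ define
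$$x_u=\mathbb E\,h(u),\qquad d(u,v)=\mathbb E\|h(u)-h(v)\|\ \ge\ \|x_u-x_v\|.$$

An *item* is an edge or a node, together with a coordinate $A$. There are at most $2N^2$ items. Their *loads* are
$$p_{uv,A}=\mathbb E|h(u)_A-h(v)_A|,\qquad p_{v,A}=a(v)\,|x_{v,A}-o(v)_A|,$$
and an edge that has not yet arrived has load $0$. Loads are linear in $\mu$ and sum to at most $B$. Let $\mathrm{vol}(u)$ be the total load of the items of $u$ and of its incident edges.

Let $Q(y)=\sqrt{1+\|y\|_2^2}-1$. For $\sigma\in\{\delta,1/\ell\}$ define
$$f^\sigma_{uw}=-\frac{d(u,w)}\sigma+Q\Big(\frac{x_u-x_w}{\ell\sigma}\Big),\qquad \varphi_u=\|x_u\|_2^2+\sum_\sigma\ln\sum_{w\in V}e^{f^\sigma_{uw}},$$
and let $\pi^\sigma_u$ be the distribution on $V$ proportional to $e^{f^\sigma_{uw}}$. We have $f^\sigma_{uu}=0$ and $f^\sigma_{uw}\le-d(u,w)/(2\sigma)$, and $f^\sigma_{uw}$ is $(2/\sigma)$-Lipschitz in $u$. Hence $0\le\varphi_u\le\ell$, and
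$$\pi^\sigma_v\le e^{4d(u,v)/\sigma}\pi^\sigma_u,\qquad\pi^\sigma_u\{w:d(u,w)>\ell\sigma/2\}\le1/N.\tag{1}$$

Primes will denote the same quantities for a second distribution $\mu'$. The function $\varphi_u$ is smooth and convex in $\mu$. Its Bregman divergence $\varphi_u(\mu')-\varphi_u(\mu)-\nabla\varphi_u(\mu)\cdot(\mu'-\mu)$ equals
$$D_u=\|x'_u-x_u\|_2^2+\sum_\sigma\Big(\mathrm{KL}(\pi^\sigma_u\,\|\,\pi'^\sigma_u)+\mathop{\mathbb E}_{w\sim\pi^\sigma_u}D_Q\Big(\frac{x'_u-x'_w}{\ell\sigma},\frac{x_u-x_w}{\ell\sigma}\Big)\Big),$$
where $D_Q$ is the Bregman divergence of $Q$. Call $u$ *stable* if $D_u\le\alpha^4$, and let $X$ be the set of unstable nodes. Put $z_{uw}=x'_u-x'_w+x_w$. Every stable $u$ satisfies
$$\|x'_u-x_u\|_\infty\le\alpha,\qquad\|\pi'^\sigma_u-\pi^\sigma_u\|\le2\alpha^2,\qquad\pi'^\delta_u\{w:\|z_{uw}-x_u\|_\infty>\alpha\Delta\}\le\alpha.\tag{2}$$
The second bound is Pinsker's inequality. For the third, $Q$ is $\frac13$-strongly convex on the unit ball. So any offending $w$ with $d(u,w)\le\Delta/2$ has $D_Q\ge\alpha^2/6$. By (1), the offending $w$ have $\pi^\delta_u$-measure at most $6\alpha^2+1/N$. The second bound transfers this to $\pi'^\delta_u$.

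**Lemma B.1.** *One can divide time online into at most $RL$ intervals and choose a currently feasible $\mu$ at the start of each, so that at every time $t$ in the interval some $\mu'\in\mathcal K_t$ satisfies*
$$\sum_i\big(p'_i-(1+\varepsilon)p_i\big)^++\mathrm{vol}(X)+\mathrm{vol}'(X)\le\kappa.\tag{3}$$
*Here $p_i=0$ for edges that arrive after the interval starts.*

*Proof.* Let $\beta=B/N^4$ and $F(p)=(p+\beta)\ln(1+p/\beta)$. Keep weights $m_u$, initially $\beta$. After each arrival, minimize
$$\ell^4\sum_iF(p_i)+\sum_um_u\varphi_u$$
over $\mathcal K_t$. While the minimizer has $\mathrm{vol}(u)>m_u$ for some $u$, double $m_u$ and minimize again. There are $T\le N^3$ minimizations in total.

Let the $s$-th minimization have value $\Phi_s$, and put $y_s(i)=\sqrt{p_i+\beta}$ at its minimizer. For $s<s'$, first-order optimality at step $s$ gives
$$\Phi_{s'}-\Phi_s\ge\ell^4\|y_{s'}-y_s\|_2^2+\sum_um_uD_u,\tag{4}$$
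with $m_u$ taken at step $s$. Indeed, the Bregman divergence of $F$ is at least the squared change in $\sqrt{p+\beta}$. An item that arrived in between contributes $F(p)\ge p\ge(\sqrt{p+\beta}-\sqrt\beta)^2$. Increases in $m_u$ only add nonnegative terms.

We bound the weights by Rademacher–Menshov chaining. Each $y_s-y_1$ is a sum of increments over dyadic intervals, at most one for each of $O(\ell)$ lengths. By (4), the squared norms of the increments of one length sum to at most $\Phi_T/\ell^4$. Cauchy–Schwarz then gives
$$\sum_um_u\le N\beta+4\sum_i\max_sy_s(i)^2=O(B+\Phi_T/\ell^2).$$
Also $\Phi_T\le O(\ell^5B)+\ell\sum_um_u$. Hence $\Phi_T=O(\ell^5B)$.

Start a new interval whenever the value, after the doubling loop, exceeds its value at the start of the interval by more than $\alpha^4\kappa/10$. This gives $O_k(R\ell^{10})\le RL$ intervals. Let $\mu$ and $\mu'$ be the minimizers at the start and at time $t$. By (4), $\mathrm{vol}(X)\le\sum_{u\in X}m_u\le\kappa/10$. Moreover,
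$$p'_i\le(1+\varepsilon)(p_i+\beta)+(1+1/\varepsilon)(y'(i)-y(i))^2,$$
so the first sum in (3) is at most $\kappa/10$. These two bounds give $\mathrm{vol}'(X)\le4\kappa/10$. ∎

## C. Proof of the Tracking Lemma

The main step makes the anchors $R$ times stronger while changing the reference only about $R$ times.

**Lemma C.1.** *Suppose an anchored instance $(o,a)$ has optimum at most $B$ throughout. At the start of each interval of Lemma B.1 one can choose a labeling $o'$ such that $a(\{v:o'(v)\ne o(v)\})\le LB$, and the instance $(o',Ra)$ has optimum at most $\zeta B$ throughout the interval. Here $\zeta=1+O(\varepsilon)$ for cut instances and $\zeta=L$ for multicut instances.*

Call an edge *old* if it is present when the interval starts, and *new* otherwise. By (3), the edges that are new or touch $X$ have total $d'$-length at most $\kappa$. In both proofs below, $o'$ depends only on $\mu$.

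*Proof for cut instances.* Draw $\theta$ uniformly from $[4\varepsilon,1-4\varepsilon]$; we fix it at the end. Let $\hat o(u)_A=\mathbf 1\{x_{u,A}>\theta\}$ and $o'=\mathrm{ret}\circ\hat o$. A node with $o'(v)\ne o(v)$ has an item of load at least $4\varepsilon a(v)$. This proves the first claim.

Put $\psi(s)=[(s-\theta)/\Delta]$ and $y_A(u)=\sum_w\pi'^\delta_u(w)\,\psi(z_{uw,A})$. Define
$$g(u)_A=\mathrm{median}\Big\{\Big[\frac{y_A(u)-\alpha}{1-2\alpha}\Big],\ \Big[\frac{x'_{u,A}}\varepsilon-1\Big],\ \Big[2-\frac{1-x'_{u,A}}\varepsilon\Big]\Big\}.$$
For every $u$, we have $g(u)_A=0$ if $x'_{u,A}\le\varepsilon$, and $g(u)_A=1$ if $x'_{u,A}\ge1-\varepsilon$. Let $I=[\theta-\alpha\Delta,\ \theta+(1+\alpha)\Delta]$. For stable $u$, (2) gives three facts:

- $\sum_w\pi'^\delta_u(w)\,|\psi(z_{uw,A})-\psi(x_{u,A})|\le2\alpha$;
- the first entry of the median is $0$ if $x_{u,A}$ lies below $I$, and $1$ if it lies above $I$;
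- consequently, the median equals its first entry.

We bound the expression in Lemma A.1.

*Edges that are new or touch $X$.* The positive part of $z_{uw}$ has norm at most $2$, so $\sum_A\psi(z_{uw,A})\le1/\varepsilon$. With (1) this gives $\|g(u)-g(v)\|=O(d'(u,v)/(\varepsilon\delta))$ for all $u,v$. These edges therefore cost $O(\kappa/(\varepsilon\delta))=O(\varepsilon B)$.

*Old edges $e=uv$ with stable endpoints.* Up to a factor $1/(1-2\alpha)$, it suffices to bound $|y_A(u)-y_A(v)|$. Write $p=p_{e,A}$. Call the item *active* if the segment between $x_{u,A}$ and $x_{v,A}$ meets $I$. Inactive items cost nothing, and an item is active with probability at most $(p+(1+2\alpha)\Delta)/(1-8\varepsilon)$. We always have
$$|y_A(u)-y_A(v)|\le|\psi(x_{u,A})-\psi(x_{v,A})|+4\alpha.\tag{5}$$
If $p>\varepsilon\Delta$, we charge the right side of (5) whenever the item is active. Since $\int|\psi(s)-\psi(s')|\,d\theta\le|s-s'|$, the expected charge is at most $(1+O(\varepsilon))p$.

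If $p\le\varepsilon\Delta$, we use instead
$$|y_A(u)-y_A(v)|\le\max\{p,p'\}/\Delta+O(\alpha\,d'(e)/\delta).\tag{6}$$
For $d'(e)\ge\delta$ this follows from (5). For $d'(e)<\delta$, write the difference as
$$\sum_w\pi'^\delta_v(w)\big(\psi(z_{uw,A})-\psi(z_{vw,A})\big)+\sum_w(\pi'^\delta_u-\pi'^\delta_v)(w)\big(\psi(z_{uw,A})-\psi(x_{u,A})\big).$$
The first sum is at most $p'/\Delta$ in absolute value, because $z_{uw}-z_{vw}=x'_u-x'_v$. The second is $O(\alpha d'(e)/\delta)$, by (1) and the first fact above.

Such an item can be active only if $x_{u,A}\ge\varepsilon$, which holds for at most $1/\varepsilon$ coordinates per edge. By (3), replacing all primed loads in (6) by $(1+\varepsilon)$ times the unprimed ones therefore loses only $O(\varepsilon B)$ in total. Each such item is active with probability at most $(1+O(\varepsilon))\Delta$. So the remaining charges have expectation at most
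$$(1+O(\varepsilon))\sum p+O\big(\alpha\Delta B/(\varepsilon\delta)\big),$$
where the sum is over these items. The last term is $O(\varepsilon B)$.

*Anchors.* The term $Ra(v)|g(v)_A-\hat o(v)_A|$ vanishes if both $x_{v,A}$ and $x'_{v,A}$ are within $\varepsilon$ of $o(v)_A$. Otherwise $a(v)\le(p_{v,A}+p'_{v,A})/\varepsilon$. The term also vanishes unless $v\in X$ or $x_{v,A}\in I$. So the anchors cost at most
$$\frac R\varepsilon\Big(O(\kappa)+3\sum_{(v,A):\,x_{v,A}\in I}p_{v,A}\Big),$$
which has expectation $O(R\Delta B/\varepsilon)=O(\varepsilon B)$.

Now extend the edge charges to all old edges, stable or not. The resulting bound depends only on $\mu$ and $\theta$, and has expectation at most $(1+O(\varepsilon))B$. Fix a $\theta$ for which it is at most its expectation, and apply Lemma A.1. ∎

*Proof for multicut instances.* For stable $u,v$ and both values of $\sigma$,
$$d(u,v)\le\sigma/40\ \Longrightarrow\ d'(u,v)\le\ell\sigma,\tag{7}$$
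and the same holds with $d$ and $d'$ exchanged. Indeed, (1) and (2) give $\|\pi'^\sigma_u-\pi'^\sigma_v\|<1$. So by (1), some $w$ is within $d'$-distance $\ell\sigma/2$ of both nodes.

Draw $\theta$ uniformly from $[0.7,0.8]$. Make each nonempty set $U_A=\{u:x_{u,A}>\theta\}$ a part with label $e_A$. Partition the other nodes by Lemma A.2 with $d$-diameter $1/(40\ell)$, using distinct unused labels. This defines $o'$. The nodes with $o'\ne o$ have weight at most $5B$.

A $d$-ball of radius $s$ is split with probability $O(\ell^2s)$. Call $u$ *padded* if its ball of radius $\Delta$ is not split. Fix an outcome that cuts $O(\ell^2B)$ old edges and whose unpadded nodes have volume $O(\ell^2\Delta B)$.

Call $v$ *safe* if $x_{v,A},x'_{v,A}\ge0.9$, where $e_A=o(v)$. Such a node lies in $U_A$. The *core* of a part consists of its nodes that are safe, or are both stable and padded. Distinct cores are at $d'$-distance more than $\delta/40$. For two stable padded nodes this follows from (7). If one node is safe and lies in $U_A$, the other has $A$-coordinate at most $0.8+\alpha$ under $\mu'$.

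Draw $s$ uniformly from $[0,\delta/80]$. Give every node within $d'$-distance $s$ of a core that core's label in $o'$. Partition the remaining nodes by a sample from $\mu'$, using unused labels.

This labeling is valid. A forbidden pair $uv$ has $d'(u,v)=2$ and $x'_{u,A}+x'_{v,A}\le1$ for all $A$. Nodes near the core of $U_A$ have $A$-coordinate above $1/2$ under $\mu'$. Every other core has $d'$-diameter at most $1$, by (7).

Each edge $e$ is cut with probability $O(d'(e)/\delta)$. An old edge with both ends in cores is cut only if $o'$ cuts it. Every other edge is new or touches an unstable or unpadded node, so by (3) these edges have total $d'$-length $O(\ell^2\Delta B)$. The expected edge cost is thus $O(\ell^3B)$.

A node outside the cores is not safe, so $a(v)\le10(\mathrm{vol}(v)+\mathrm{vol}'(v))$. It is also unstable or unpadded. The anchors therefore cost $O(R\ell^2\Delta B)=O(\ell^2B)$. ∎

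*Proof of Lemma 3.2.* Let $m=3k+1$, $B_j=(\zeta+\varepsilon)^jB$ and $\gamma=R^{-2.5}$. Choose $\varepsilon$ so that $B_m\le2B$ for cut instances. In both cases $B_m\le R^{0.1}B$.

Keep multipliers $\omega(v)$, initially $1$, and one active instance at each level $0,\dots,m$. Level $0$ is the given instance. An instance at level $j<m$ runs Lemma C.1 with bound $B_j$. For each interval it creates a child with reference $o'$, which replaces its earlier descendants.

When a child is created, we *charge* every node on which the references of parent and child differ, multiplying its $\omega(v)$ by $1+\gamma$. The child's weights are then fixed at $R^{j+1}a(v)\omega(v)$. We output the reference at level $m$.

We show that every level-$j$ instance has optimum at most $B_j$. We use induction over the execution, processing each arrival from the top level down. Let $I_j$ be the largest increase of $\sum_va(v)\omega(v)$ so far during the life of a level-$j$ instance. Then $I_m=0$, and Lemma C.1 gives
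$$I_j\le RL\big(\gamma(R^{-j}LB_m+I_j)+I_{j+1}\big).$$
Since $\gamma RL\le1/2$, this yields $R^jI_j\le2\gamma RL^2B_m+2L\cdot R^{j+1}I_{j+1}$. Hence $R^jI_j\le\gamma R^{1.2}B$.

So the weights of a child exceed $R$ times those of its parent by at most $R^{j+1}I_j\le\varepsilon B/2$ in total. Label distances are at most $2$. The child's optimum is therefore at most $\zeta B_j+\varepsilon B\le B_{j+1}$, which completes the induction.

At level $m$, every weight is at least $R^mB/N^3=RB>B_m$. So the reference itself is optimal: it is valid and costs at most $B_m$. This proves (1).

If $v$ is charged $q$ times, then $a(v)((1+\gamma)^q-1)\le I_0\le B$, so $q=O(\gamma^{-1}\log N)$. The output follows a traversal of the tree of instances, so the label of $v$ changes at most $2q\le R^3$ times. This proves (2).

A node that is never charged always has label $o(v)$. The charged nodes have weight at most $I_0/\gamma\le R^2B$. This proves (3). ∎

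## D. Proof of the Epoch Lemma

Put $\eta=R^{-400}$. A *phase* starts with $K=\mathrm{OPT}$ and lasts while $\mathrm{OPT}\le(1+\eta)K$. There are $O(\eta^{-1}\log N)$ phases. Let $E_0$ be the edge set at the start of the phase.

Let $\mathcal K_t$ now be the set of distributions on currently valid partitions of cost at most $(1+\eta)K$. Each such partition cuts at least $K$ edges of $E_0$, and hence at most $\eta K$ later edges.

We apply Lemma A.3 three times. Each application runs inside one interval of the previous application, on the nonempty convex sets that it provides.

**Edge lengths.** The first map is $M_1(\nu)=\mathrm{diag}(d_\nu(e))_{e\in E_0}$, with $S=2K$. For the chosen distribution $\mu_1$, put
$$b_u=\frac KN+\sum_{e\in E_0,\ e\ni u}d_{\mu_1}(e),\qquad\beta_u=\frac{b_u}{b(V)}.$$
Then $K\le b(V)\le5K$ and $\beta_u\ge1/(5N)$.

**Distances.** The second map is $M_2(\nu)=\big(\sqrt{b_ub_v}\,(1-d_\nu(u,v))\big)_{u,v}$, with $S=5K$. It is positive semidefinite because the same-part matrix of any partition is. Write $d$ for the pseudometric of the chosen distribution.

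**Local patterns.** Let $r_j=R^{-9}2^{-j}$ for $j\in\mathbb Z$, and let $J=\lceil4\ln R\rceil$, so that $r_J\ge R^{-12}$. Define
$$Z_r(u)=\sum_w\beta_we^{-d(u,w)/r},\qquad\pi_u^r(w)=\frac{\beta_we^{-d(u,w)/r}}{Z_r(u)},\qquad F_j(u)=\ln Z_{r_j}(u)+kj.$$
Then $F_j\le0$ for $j\le0$, and $F_J\ge kJ/2+1$. Put
$$G_j(u)=\Big[\frac2{kJ}\max_{i\le j}F_i(u)\Big],\qquad s_u(j)=G_j(u)-G_{j-1}(u).$$
So $s_u$ is a distribution on $\{1,\dots,J\}$. Call $j$ *regular for $u$* if $F_i(u)\le F_j(u)+1$ for all $i<j$.

A *chart* is a pair $\chi=(j,\Lambda)$, where $1\le j\le J$ and $\Lambda=(w_0,\dots,w_{t_k})$ is a tuple of *landmarks*. The constant $t_k$ is fixed in Lemma D.2. Let $q_{u,j}$ be the law of $\Lambda$ when $w_0\sim\pi_u^{kr_j}$ and the other landmarks are drawn independently from $\pi_{w_0}^{kr_j}$. Define
$$\lambda_u(j,\Lambda)=\mathbf 1\{j\text{ regular for }u\}\,\big(s_u(j)+1/J\big)\,q_{u,j}(\Lambda).$$
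This measure has total mass at most $2$.

The third map $M_3(\nu)$ is diagonal. For all charts $\chi$ and all partitions $\sigma$ of the indicated sets, its entries are
$$b_u\lambda_u(\chi)\Pr_{Q\sim\nu}\big[Q|_{\Lambda\cup\{u\}}=\sigma\big]\qquad(u\in V),$$
$$\lambda_u(\chi)\Pr_{Q\sim\nu}\big[Q|_\Lambda=\sigma,\ Q\text{ cuts }e\big]\qquad(u\in e\in E_0).$$
Its trace is at most $S=18K$ and its order is $N^{O_k(1)}$.

The intervals of the third application are the *epochs*. There are $O_k(\eta^{-7}\log^4N)\le R^{2801}$ of them. Fix an epoch, and let $\mu$ be its chosen distribution. Call $\nu\in\mathcal K_t$ *admissible* at time $t$ if it meets all three closeness conditions. An admissible distribution exists at every time of the epoch, and $\mu$ is admissible at the start.

**Lemma D.1.** *Let $\nu$ be admissible.*

1. *The edges outside $E_0$ have total $d_\nu$-length at most $\eta K$. For every $y:V\to[0,M]$,*
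$$\sum_{uv\in E_0}d_\nu(u,v)(y_u+y_v)\le\sum_ub_uy_u+4\eta KM.$$
2. *There is a set $Y_\nu$ with $b(V\setminus Y_\nu)\le5\sqrt\eta K$ such that $|d_\nu-d|\le\sqrt\eta$ on $Y_\nu\times Y_\nu$.*

*Proof.* Part 1 follows from the definition of a phase and closeness in $M_1$.

For part 2, put nonnegative weights $f_{uv}$ on the pairs with $|d_\nu-d|>\sqrt\eta$, with maximum total subject to $\sum_vf_{uv}\le b_u$. The saturated nodes cover all these pairs and have $b$-weight at most $2\sum f$. Any symmetric matrix with entries $\pm f_{uv}/\sqrt{b_ub_v}$ has operator norm at most $1$, by Schur's test. Choose the signs to match the difference in $M_2$, and take the inner product. This gives $2\sqrt\eta\sum f\le5\eta K$. Let $Y_\nu$ be the unsaturated nodes. ∎

**Lemma D.2.** *For a suitable $t_k$ depending only on $k$,*
$$\sum_ub_u\sum_{(j,\Lambda)}\lambda_u(j,\Lambda)\frac{d_\mu(u,\Lambda)}{kr_j}=O(K).$$

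*Proof.* Fix $j$ regular for $u$, and write $r=r_j$ and $s=kr$. Regularity gives $Z_{2r}(u)\le e^{k+1}Z_r(u)$, and $Z_{2s}(u)\le C_kZ_r(u)$ for some $C_k$ depending only on $k$.

Let $T=\{w:d(u,w)\le8s\}$. The mean of $e^{d(u,w)/(2r)}$ under $\pi_u^r$ is $Z_{2r}(u)/Z_r(u)$. So Markov's inequality gives $\pi_u^r(T)\ge1/2$, and hence $\pi_u^s(T)\ge1/(2C_k)$.

Put $D=d(u,w_0)/s$. Then $\mathbb Ee^{D/2}\le C_k$, and $\pi^s_{w_0}$ is pointwise within a factor $e^{2D}$ of $\pi^s_u$. Therefore
$$\mathbb E\,d(u,\Lambda)/s\le8+\mathbb E\Big[D\Big(1-\frac{e^{-2D}}{2C_k}\Big)^{t_k}\Big]\le9$$
for large enough $t_k$. This proves the lemma with $d$ in place of $d_\mu$.

We have $d_\mu(u,\Lambda)\le d(u,\Lambda)+\sqrt\eta$ unless $u$ or a landmark lies outside $Y_\mu$. To bound the latter event, let $e^h=\eta^{-1/15}$. Then $\Pr[D>h]\le C_ke^{-h/2}$. On the event $D\le h$, the law of each landmark is at most $e^{2h}\pi_u^s$. Also $\pi^s_u\{w:d(u,w)>5hs\}\le C_ke^{-5h/2}$. Finally, $Z_s(u)\ge e^{-d(u,w)/s}Z_s(w)$ gives, for each $w$,
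$$\sum_{u:\,d(u,w)\le5hs}b_u\pi^s_u(w)\le e^{5h}b_w.$$
Summing over the $u$ for which $j$ is regular,
$$\sum_ub_u\Pr[\Lambda\not\subseteq Y_\mu]=O_k\big(e^{-h/2}+e^{7h}\sqrt\eta\big)K=O_k(\eta^{1/30}K).$$
So replacing $d$ by $d_\mu$ adds only $O_k(J\eta^{1/30}K/r_J)\le K$. ∎

**Local resampling.** Let $\xi=R^{-13}$. Fix a partition $P$, with $P(u)$ denoting the unit vector of $u$'s part. For a chart $\chi=(j,\Lambda)$, let $\mathcal E$ be the event that $Q\sim\nu$ induces the same partition of $\Lambda$ as $P$. On this event, put $Q_\chi(u)=P(w)$ if $u$ shares a part of $Q$ with a landmark $w$, and $Q_\chi(u)=0$ otherwise. This is well defined. Set
$$g^\nu_\chi(u)=\frac{\mathbb E_\nu[\mathbf 1_{\mathcal E}\,Q_\chi(u)]}{\max\{\xi,\nu(\mathcal E)\}},\qquad\mathrm{cut}^\nu_\chi(uv)=\frac{\Pr_\nu[\mathcal E,\ Q\text{ separates }u,v]}{\max\{\xi,\nu(\mathcal E)\}}.$$
Then $\|g^\nu_\chi(u)\|\le1$, and
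$$\|g^\nu_\chi(u)-g^\nu_\chi(v)\|\le2\,\mathrm{cut}^\nu_\chi(uv)\le2d_\nu(u,v)/\xi.\tag{8}$$
Define
$$\mathrm{Err}^\nu(u)=\sum_\chi\lambda_u(\chi)\frac{\|g^\nu_\chi(u)-P(u)\|}{kr_j}\ \le\ \frac4{r_J},$$
$$W(P,\nu)=\sum_{uv\in E_0}\|P(u)-P(v)\|+\sum_{u\in e\in E_0}\sum_\chi\lambda_u(\chi)\,\mathrm{cut}^\nu_\chi(e)+\sum_ub_u\mathrm{Err}^\nu(u).$$

**Lemma D.3.** *With probability at least $1/2$, a sample $P\sim\mu$ has $W(P,\nu)=O(K)$ for all admissible $\nu$ simultaneously. This holds on an event that is determined at the start of the epoch; we call such $P$ good.*

*Proof.* First take $\nu=\mu$. We have $\mathbb E_P\,\mathrm{cut}^\mu_\chi(e)\le d_\mu(e)$, so the first two sums in $W$ have expectation $O(K)$.

The landmarks have $O_k(1)$ partitions, so $\mu(\mathcal E)<\xi$ with probability $O_k(\xi)$. Otherwise $g^\mu_\chi(u)$ is the mean of $Q_\chi(u)$ for $Q$ drawn from $\mu$ conditioned on $\mathcal E$. Averaged over $P$, this $Q$ has law $\mu$. Moreover, $Q_\chi(u)=P(u)$ unless $P$ or $Q$ separates $u$ from its $d_\mu$-nearest landmark. Hence
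$$\mathbb E_P\|g^\mu_\chi(u)-P(u)\|\le4d_\mu(u,\Lambda)+O_k(\xi).$$
Lemma D.2 now gives $\mathbb E_PW(P,\mu)=O(K)$. Call $P$ good if $W(P,\mu)$ is at most twice this mean.

Now pass from $\mu$ to an admissible $\nu$. For denominators $y,y'\ge\xi$,
$$\|A'/y'-A/y\|\le\|A'-A\|/\xi+\|A\|\,|y'-y|/\xi^2.$$
For $g_\chi(u)$, both numerator and denominator change by at most the $\ell_1$ distance between the two laws of $Q|_{\Lambda\cup\{u\}}$. Weighted by $b_u\lambda_u(\chi)$, these distances sum to $O(\eta K)$, by closeness in $M_3$.

For $\mathrm{cut}_\chi(e)$, the weighted changes in the numerators also sum to $O(\eta K)$. The numerator under $\mu$ is at most $d_\mu(e)$. So Lemma D.1(1) and the previous bound control the denominator terms by $O(\eta K/\xi^2)$. In total,
$$|W(P,\nu)-W(P,\mu)|=O\big(\eta K/(\xi^2r_J)\big)\le K.\qquad∎$$

**Lemma D.4.** *If $P$ is good, the cut instance with reference $P$ and weights $a=b/(kr_0)$ has optimum $O(K)$ throughout the epoch.*

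*Proof.* Take a currently admissible $\nu$, and let $Y=Y_\nu$. As in McShane's extension, put
$$\tilde d(u,w)=\min_{y\in Y}\big(d_\nu(u,y)+d(y,w)\big).$$
This is 1-Lipschitz in $u$ with respect to $d_\nu$. For $u\in Y$ it is within $\sqrt\eta$ of $d(u,w)$.

Define $\tilde F_j(u)$, $\tilde s_u$ and $\tilde q_{u,j}$ using $\tilde d(u,\cdot)$ in place of $d(u,\cdot)$. The landmarks after $w_0$ are still drawn from $\pi_{w_0}^{kr_j}$. The measure $\tilde\lambda_u(j,\Lambda)=\tilde s_u(j)\tilde q_{u,j}(\Lambda)$ has mass at most $1$.

For $u\in Y$ and $j\le J$ we have $|\tilde F_j(u)-F_j(u)|\le\sqrt\eta/r_J$. Hence, for $u\in Y$:

- $\tilde\lambda_u$ has mass exactly $1$;
- $\tilde s_u\le s_u+1/J$ and $\tilde q_{u,j}\le2q_{u,j}$;
- if $\tilde s_u(j)>0$, then $\tilde F_j(u)$ exceeds all earlier values, so $j$ is regular for $u$.

In particular, $\tilde\lambda_u\le2\lambda_u$.

For arbitrary $u,v$, put $D_j=d_\nu(u,v)/(kr_j)$. The Lipschitz property gives $|\tilde s_u(j)-\tilde s_v(j)|\le4D_j/J$ and $\tilde q_{v,j}\ge(1-2D_j)\tilde q_{u,j}$. Therefore
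$$(\tilde\lambda_u-\tilde\lambda_v)^+(j,\Lambda)\le4D_j\,\mathbf 1\{\tilde s_u(j)>0\}\,\big(\tilde s_u(j)+1/J\big)\,\tilde q_{u,j}(\Lambda).\tag{9}$$
For $u\in Y$, the right side is at most $16D_j\lambda_u(j,\Lambda)$.

Let $g(u)=\sum_\chi\tilde\lambda_u(\chi)g^\nu_\chi(u)$. By (8) and (9), $g$ is $O(1/\xi)$-Lipschitz with respect to $d_\nu$. So by Lemma D.1, the edges outside $E_0$ or touching $V\setminus Y$ cost $O(\sqrt\eta K/\xi)\le K$.

For $e=uv\in E_0$ with both ends in $Y$, couple $\tilde\lambda_u$ and $\tilde\lambda_v$ optimally. Use (8) when the charts agree. When they differ, use the triangle inequality through $P(u)$ and $P(v)$. This gives
$$\|g(u)-g(v)\|\le4\sum_\chi\lambda_u(\chi)\,\mathrm{cut}^\nu_\chi(e)+16\,d_\nu(e)\big(\mathrm{Err}^\nu(u)+\mathrm{Err}^\nu(v)\big)+\|P(u)-P(v)\|.$$
By Lemma D.1(1), these terms sum to $O(W(P,\nu)+K)=O(K)$.

For $u\in Y$ we have $\|g(u)-P(u)\|\le2kr_0\,\mathrm{Err}^\nu(u)$, so these anchors cost at most $2W(P,\nu)$. The anchors outside $Y$ cost $O(\sqrt\eta K/r_0)\le K$. Lemma A.1 finishes the proof. ∎

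*Proof of Lemma 3.3.* Draw $P_1,\dots,P_k$ independently from $\mu$ conditioned on being good. A pair with $1-d_\mu(u,v)<1/(2R^2)$ is together in all of them with probability less than $R^{-2k}=N^{-2}$. So we can fix good partitions whose common refinement separates every such pair.

Part 1 is Lemma D.4, since $r_0=R^{-9}$. For part 2, take a currently admissible $\nu$ and let $Y=Y_\mu\cap Y_\nu$. Lemma D.1 bounds $b(V\setminus Y)$ and the length of the edges touching any set $Z$. If $u,v\in Y$ are together in every $P_i$, then
$$d_\nu(u,v)\le d_\mu(u,v)+2\sqrt\eta\le1-\frac1{4R^2}.\qquad∎$$
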